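\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\succeqB}{\succeq_{\!B}}
\newcommand{\Dep}{\operatorname{Dep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\vspace{-1.5em}\textbf{Blackwell Certificates}\\[0.3em]
\large The exact worst-case number of actions for finite experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2em}

\begin{abstract}
We determine how many actions are needed, in the worst case, to test Blackwell
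dominance between finite experiments. Let the source have $N$ signals and rank
$m$, where $N>m\ge2$, and let $U(N,m)$ be the number of facets of the cyclic
$m$-polytope with $N$ vertices. If the source is worth at least as much as the
target in every decision problem with
\[
A(N,m)=U(N,m)-1-(N-m-1)\lfloor m/2\rfloor
\]
actions, then the target is a garbling of the source. For every such $N$ and
$m$, we construct a pair for which one action fewer is not enough. The proof
rests on a sharp upper bound theorem: for $m\ge3$, the largest number of
vertices of a Minkowski-indecomposable $m$-polytope with $N$ facets is
$A(N,m)+1$. This extends the known cases $m=3$ and $N=m+3$ of a problem of
Smilansky. Finally, for each $k$ we give a five-state pair that satisfies the
strict many-state conditions of Mu, Pomatto, Strack, and Tamuz and passes every
$k$-action test at every sample size, although dominance holds at no sample size.
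\end{abstract}

\section{Introduction}

A source experiment $P$ Blackwell dominates a target $Q$ if some stochastic
kernel $K$ satisfies
\begin{equation}
Q_i(y)=\sum_xP_i(x)K(x,y)\qquad\text{for all states $i$ and target signals $y$}.
\label{eq:garbling}
\end{equation}
Equivalently, $P$ is worth at least as much as $Q$ in every decision problem. A
principal who compares two monitoring systems has a limited menu of responses.
How long must the menus be before a comparison of values certifies that $K$
exists?

Two actions suffice when there are two states (Blackwell, 1953). They also
suffice under the finite simplex theorem of Liu (2026), which treats sources with
$m$ states and $m$ affinely independent posteriors. We find exactly what replaces
the number two when the source has further signals.

Our main result is that $A(N,m)$ actions suffice for every source of rank $m\ge2$
with $N>m$ signals, whatever the size of the finite target, and that this number
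cannot be lowered. One signal beyond the simplex raises the worst case from $2$
to $m$. A second raises it to $\lfloor(m+1)^2/4\rfloor$. With three states the
answer is $N-1$, and with four it is quadratic in $N$.

The mechanism is a trade-off in convex geometry. A decision problem lifts the
source signals to a polytope whose lower facets are actions. A problem that cannot
be split into simpler ones must have $N-m-1$ independent linear dependencies inside
its facets. We show that each such dependency costs at least $\lfloor m/2\rfloor$
facets relative to the Upper Bound Theorem. We then build polytopes that pay
exactly this price.

The lower bound survives repeated sampling. Liu states a fourth condition for
large-sample dominance that quantifies over decision problems of every size. We
show that, with five states, no fixed bound on the number of actions can be put
into that condition, even when the conditions of Mu et al.\ (2021) hold strictly.

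\subsection*{Relation to earlier work}

Comparison by $k$-action problems goes back to Blackwell (1953), who cites
unpublished work of Stein showing that these orders differ. Bertschinger and Rauh
(2014, Example~18) give a source with three states and four signals for which two
actions fail. That is the case $A(4,3)=3$ of our lower bound. They also record the
standard upper bound, the number of \emph{target} signals. For sources with
independent posteriors, see also Wu (2023).

Smilansky (1987) proved that an indecomposable $3$-polytope has no more vertices
than facets. He conjectured that in every dimension the maximum is
$1+U(N-1,m-1)$, the value attained by pyramids. Padrol and Poullot (2025) refuted
the conjecture. The preprint arXiv:2612.35863 then found the exact maximum for
$N=m+3$, which exceeds Smilansky's value by $\binom{\lfloor m/2\rfloor}{2}$.
Corollary~\ref{cor:indec} agrees with both exact results and covers all
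$N>m\ge3$. We know of no earlier determination for $m\ge4$ and $N\ge m+4$. In
dimension four the maximum is $(N^2-7N+20)/2$, against the conjectured $2N-5$.

Farooq et al.\ (2023) proved large-sample dominance when strict tropical
inequalities are added to the conditions of Mu et al. Liu (2026) and Balsubramani
(2026, Proposition~D.1) show that some addition is needed. Liu's pair is already
separated by a two-action problem. Our five-state pair adapts Liu's equality-face
argument.

The geometric tools are classical. We use flips of regular triangulations (De
Loera et al., 2010), Stanley's (1975) proof of McMullen's (1970) Upper Bound
Theorem, and a degenerate form of sewing (Shemer, 1982; Padrol, 2013). Lahr and
Niemeyer (2024) connect indecomposability with extreme menus in screening.

\section{Experiments and the action count}

All state and signal spaces are finite. We identify an experiment $P$ with its
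columns $p_x=(P_i(x))_i$, $x\in X$. They are nonnegative and sum to $\one$. Zero
columns are discarded, and the \emph{rank} of $P$ is the dimension of the span of
its columns. The columns of $Q$ are $q_y$.

After the prior is absorbed into the payoffs, a decision problem with $k$ actions
is a list of vectors $u_1,\ldots,u_k$. Its value is
\[
V_P(u)=\sum_x\max_{j\le k}\ip{u_j}{p_x}.
\]
Write $P\succeq_kQ$ if $V_P\ge V_Q$ in every problem with at most $k$ actions, and
$P\succeqB Q$ if \eqref{eq:garbling} holds. By Blackwell's theorem, $P\succeqB Q$
if and only if $P\succeq_kQ$ for all $k$.

Throughout, $s=\lfloor m/2\rfloor$. For $N\ge m+1$ put
\begin{equation}
\begin{aligned}
U(N,m)&=\binom{N-m+s}{s}+\binom{N-s-1}{m-s-1},\\
A(N,m)&=U(N,m)-1-(N-m-1)s.
\end{aligned}
\label{eq:A}
\end{equation}
The first values are
\begin{center}
\begin{tabular}{c@{\qquad}cccc}
$m$ & $2$ & $3$ & $4$ & $5$\\ \midrule
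$A(N,m)$ & $2$ & $N-1$ & $(N^2-7N+18)/2$ & $N^2-9N+23$
\end{tabular}
\end{center}
For $m\ge3$, Pascal's rule gives
\begin{equation}
U(N+1,m)-U(N,m)=U(N-1,m-2)\ge m-1>s.
\label{eq:pascal}
\end{equation}
In that range $A(N,m)$ is strictly increasing in $N$, starting from $A(m+1,m)=m$.

\section{The facet inequality}

A \emph{configuration} is a list $b=(b_x)_{x\in X}$ of $N$ vectors that span
$\R^{m+1}$ and on which some linear functional is strictly positive. These are
homogeneous coordinates for $N$ points whose convex hull is an $m$-polytope.
Repeated points and nonvertices are allowed.

A \emph{facet} is a set $F=\{x:\ell(b_x)=0\}$, where $\ell\ne0$ is a linear
functional that is nonnegative on $b$ and whose kernel is spanned by
$(b_x)_{x\in F}$. Let $f(b)$ be the number of facets. Define
\[
\Dep(F)=\Big\{\lambda\in\R^X:\ \operatorname{supp}\lambda\subseteq F,\
\sum_x\lambda_xb_x=0\Big\},\qquad
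c(b)=\dim\sum_{F\text{ a facet}}\Dep(F).
\]
The space of all dependencies has dimension $N-m-1$. We call $b$ \emph{rigid} if
$c(b)=N-m-1$. Equivalently, every vector in $\R^X$ that is orthogonal to all the
spaces $\Dep(F)$ has the form $(\ell(b_x))_x$ with $\ell$ linear.

\begin{theorem}[Sharp facet inequality]\label{thm:facet}
For $m\ge2$, every configuration of $N$ vectors in $\R^{m+1}$ satisfies
\begin{equation}
f(b)\le U(N,m)-\lfloor m/2\rfloor\,c(b).
\label{eq:facet}
\end{equation}
For $m\ge3$ and every integer $0\le c\le N-m-1$, equality holds for some
configuration with $c(b)=c$. It can be chosen to have $N$ distinct vertices and a
facet with exactly $m$ elements.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper} proves \eqref{eq:facet}.
Proposition~\ref{prop:construct} in Appendix~\ref{app:construct} gives a
configuration with $c(b)=c$ that attains equality and has at most $c$ facets with
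more than $m$ elements. By \eqref{eq:pascal}, $f(b)\ge m+1+c$, so some facet has
exactly $m$ elements.

Suppose that some $b_x$ in this configuration were a nonnegative combination of
the other vectors. Every facet containing $x$ contains the support of that
combination. Deleting $x$ therefore preserves $f$ and lowers $c$ by at most one.
Then $U(N,m)-sc\le U(N-1,m)-s(c-1)$, contrary to \eqref{eq:pascal}.
\end{proof}

A polytope is \emph{indecomposable} if each of its Minkowski summands is a
translate of a nonnegative multiple of it. We use the following criterion
(McMullen, 1973; Meyer, 1974; see Smilansky, 1987). Suppose that the $m$-polytope
$\Pi=\{u:\ip{u}{a_x}\le1\ \forall x\}$ is given by $N$ irredundant inequalities,
and let $b_x=(a_x,1)$. Then its \emph{deformation cone}, the cone of summands of
multiples of $\Pi$ modulo translations, has dimension $N-m-c(b)$. The polytope is
indecomposable exactly when this dimension is one.

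\begin{corollary}[Upper bound theorem for indecomposable polytopes]\label{cor:indec}
Let $m\ge3$ and $1\le t\le N-m$. Among $m$-polytopes with $N$ facets and a
$t$-dimensional deformation cone, the largest number of vertices is
\[
U(N,m)-(N-m-t)\lfloor m/2\rfloor.
\]
For indecomposable polytopes it is $A(N,m)+1$.
\end{corollary}

\begin{proof}
By polarity, the vertices of $\Pi$ correspond to the facets of $b$. Every
configuration with $N$ distinct vertices arises in this way, up to positive
rescaling and a change of coordinates. Apply Theorem~\ref{thm:facet} with
$c=N-m-t$.
\end{proof}

\section{Main theorem and large-sample consequence}

\begin{theorem}[Exact action count]\label{thm:main}
Let $N>m\ge2$ and $A=A(N,m)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P$ has $N$ signals and rank $m$, then for every finite target $Q$,
\[
P\succeqB Q\quad\Longleftrightarrow\quad P\succeq_AQ.
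\]
\item There are strictly positive experiments $P$ and $Q$ on $m$ states, where $P$
has $N$ signals and rank $m$ and $Q$ has $A$ signals, such that
\[
P\succeq_{A-1}Q\qquad\text{and}\qquad P\not\succeqB Q.
\]
In fact, merging any two signals of $Q$ gives a garbling of $P$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(i)}]
Assume $P\not\succeqB Q$. We find a separating problem with at most $A$ actions.
If some $q_y$ lies outside the cone generated by the $p_x$, choose $u$ with
$\ip{u}{p_x}\le0<\ip{u}{q_y}$ for all $x$. The problem $(0,u)$ separates, and
$A\ge2$. We may therefore assume that every $q_y$ lies in this cone, and identify
its span with $\R^m$.

Take any problem with $V_Q>V_P$ and put $w_x=\max_j\ip{u_j}{p_x}$. For a set
$B\subseteq X$ indexing a basis and for $v\in\R^X$, define $u_B(v)$ by
$\ip{u_B(v)}{p_x}=v_x$ for $x\in B$. For each $y$, the linear program
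\[
\max\{\ip{u}{q_y}:\ \ip{u}{p_x}\le w_x\ \forall x\}
\]
is feasible and bounded, and its feasible set contains no line. It has an optimal
vertex $u_{B_y}(w)$. Define a linear function and a polyhedral cone by
\[
G(v)=\sum_y\ip{u_{B_y}(v)}{q_y}-\sum_xv_x,\qquad
\mathcal K=\{v:\ \ip{u_{B_y}(v)}{p_x}\le v_x\ \ \forall x,y\}.
\]
Then $w\in\mathcal K$ and $G(w)\ge V_Q-V_P>0$. The lineality space of $\mathcal K$
is $H=\{(\ip{u}{p_x})_x:u\in\R^m\}$. The function $G$ vanishes on $H$ because
$\sum_yq_y=\sum_xp_x$. Hence $G(v)>0$ for some $v$ that spans an extreme ray of
$\mathcal K/H$. The problem with actions $u_{B_y}(v)$ has
$V_Q>\sum_xv_x\ge V_P$. It remains to count its distinct actions.

Since $v\notin H$, the vectors $b_x=(p_x,v_x)$ form a configuration. Each action
$u=u_{B_y}(v)$ defines a facet $F_y$ through the functional
$(p,t)\mapsto t-\ip{u}{p}$, and distinct actions define distinct facets. If $v'$ is
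orthogonal to every $\Dep(F_y)$, then $v'_x=\ip{u_{B_y}(v')}{p_x}$ for all
$x\in F_y$. Thus every inequality of $\mathcal K$ that is tight at $v$ holds with
equality at $v'$, and extremality gives $v'\in\R v+H$. So $b$ is rigid, and
Theorem~\ref{thm:facet} gives $f(b)\le A+1$.

The vector $(0,1)$ is not in the cone generated by $b$, because the original
columns $p_x$ are nonnegative and nonzero. Some facet functional is therefore
negative at $(0,1)$. That facet does not come from an action, so there are at most
$A$ distinct actions.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
For $m=2$, take any strictly positive $P$ of rank two and a sufficiently accurate
strictly positive binary test $Q$. Now let $m\ge3$. Theorem~\ref{thm:facet}
supplies a rigid configuration with $N$ distinct vertices and facets
$F_0,\ldots,F_A$, where $|F_0|=m$. Let $\ell_0,\ldots,\ell_A$ be their functionals.

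\emph{The source.} We project onto $F_0$, as in a Schlegel diagram. A small
perturbation $e$ of $\sum_{x\in F_0}b_x$ satisfies $\ell_0(e)<0<\ell_j(e)$ for all
$j\ge1$. Write $b_x=p_x+v_xe$ with $p_x\in\ker\ell_0$. For $x\in F_0$ we have
$p_x=b_x$. For other $x$ we have $v_x<0$, so $\ell_j(p_x)>0$ for all $j\ge1$. Each
$p_x$ is thus a nonzero vector in the simplicial cone generated by $F_0$. Choose
coordinates on $\ker\ell_0\cong\R^m$ in which the generators of this cone are
strictly positive, and scale the coordinates so that $\sum_xp_x=\one$. This
defines $P$.

For $j\ge1$, write $\ell_j(p+te)=\ell_j(e)\,(t-\ip{u_j}{p})$. The vectors
$u_1,\ldots,u_A$ are distinct, and
\[
\ip{u_j}{p_x}\le v_x,\qquad\text{with equality exactly when }x\in F_j.
\]
The columns $(p_x)_{x\in F_j}$ span $\R^m$. Each $x$ is a vertex, so it belongs to
some $F_j$ with $j\ge1$.

\emph{The target.} Garble $P$ by sending $x$ to a uniformly chosen $j\ge1$ with
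$x\in F_j$. Call the result $Q^0$. Obtain $Q$ by adding $\varepsilon(u_1-u_2)$ to
$q^0_1$ and subtracting it from $q^0_2$. For small $\varepsilon>0$ this is a
strictly positive experiment, and
\[
V_Q(u)\ge\sum_j\ip{u_j}{q_j}=\sum_xv_x+\varepsilon\|u_1-u_2\|^2>V_P(u).
\]
Hence $P\not\succeqB Q$.

\emph{Merging two signals.} Fix $j\ne j'$ and merge these signals of $Q^0$. The
result lies in the convex set of garblings of $P$ with $A-1$ signals. We claim that
it is an interior point, within the affine space of matrices whose columns sum to
$\one$. Otherwise a supporting hyperplane gives vectors $u'_1,\ldots,u'_A$, not all
equal, with $u'_j=u'_{j'}$ and
\[
\sum_i\ip{u'_i}{q^0_i}=\sum_xv'_x,\qquad v'_x=\max_i\ip{u'_i}{p_x}.
\]
Every $x\in F_i$ is sent to $i$ with positive probability, so
$\ip{u'_i}{p_x}=v'_x$ on $F_i$. Thus $v'$ is orthogonal to $\Dep(F_i)$ for
$i\ge1$, and $\Dep(F_0)=0$. Rigidity gives $v'_x=tv_x+\ip{g}{p_x}$ for some $t$ and
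$g$. It follows that $u'_i=tu_i+g$ for all $i$. The equality $u'_j=u'_{j'}$ forces
$t=0$, so all the $u'_i$ coincide. This contradiction proves the claim.

There are finitely many pairs $j,j'$. For small $\varepsilon$, every merger of two
signals of $Q$ is therefore a garbling of $P$. In a problem with at most $A-1$
actions, an optimal deterministic rule for $Q$ gives two signals the same action.
Hence $P\succeq_{A-1}Q$.
\end{proof}

\begin{remark}[Growth of the action count]
For fixed $m\ge3$, $A(N,m)$ has order $N^{\lfloor m/2\rfloor}$. If only $N$ is
fixed, \eqref{eq:A} shows that $\max_mA(N,m)$ has the order of
$\max_j\binom{N-j}{j}$. By Stirling's formula this is
$N^{-1/2}\big((1+\sqrt5)/2\big)^N$, up to constant factors.
\end{remark}

We next turn to repeated observations. For a state $i$ and a positive column $a$,
consider the functions
\begin{equation}
a_i\prod_{j\ne i}\Big(\frac{a_i}{a_j}\Big)^{t_j},\qquad
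-a_i\prod_{j\ne i}\Big(\frac{a_j}{a_i}\Big)^{t_j},\qquad
a_i\log\frac{a_i}{a_j}\quad(j\ne i).
\label{eq:mgf}
\end{equation}
Here $t\ge0$ and $t\ne0$, and the second family also requires $\sum_jt_j<1$. A
strictly positive pair satisfies the \emph{strict many-state conditions} if
\begin{enumerate}[label=(\alph*)]
\item $\sum_x\phi(p_x)>\sum_y\phi(q_y)$ for every function $\phi$ in
\eqref{eq:mgf}; and
\item $\max_xP_i(x)/P_j(x)>\max_yQ_i(y)/Q_j(y)$ for all $i\ne j$.
\end{enumerate}
Part (a) consists of the two moment-generating-function comparisons and the
Kullback--Leibler comparisons of Mu et al., in the form used by Liu. Part (b) gives
pairwise genericity. Likelihood ratios are automatically bounded.

\begin{theorem}[The lower bound at every sample size]\label{thm:large}
Let $m\ge3$, $N\ge m+2$, and $A=A(N,m)$. There is a strictly positive pair
$\widehat P,\widehat Q$, with $m+2$ states and $N+3$ source signals, that satisfies
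the strict many-state conditions and has
\[
\widehat P^{\otimes n}\succeq_{A-1}\widehat Q^{\otimes n}
\qquad\text{and}\qquad
\widehat P^{\otimes n}\not\succeqB\widehat Q^{\otimes n}
\qquad\text{for every }n\ge1.
\]
In particular, for each $k$ there is such a pair with five states that passes all
$k$-action tests at all sample sizes.
\end{theorem}

\begin{proof}
Appendix~\ref{app:large} constructs the pair and verifies its properties. For the
last sentence, take $m=3$ and $N=\max\{5,k+2\}$.
\end{proof}

\appendix

\section{Flips and missing faces}\label{app:upper}

We prove \eqref{eq:facet} by perturbing $b$ to a simplicial polytope. Each of
$c=c(b)$ independent dependencies splits a facet into pieces and creates a missing
face. When the pieces are few, the missing face is small, and this keeps the
perturbed polytope below the Upper Bound Theorem.

Rescale and change coordinates so that $b_x=(a_x,1)$, with $0$ in the interior of
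the convex hull of the $a_x\in\R^m$. Each facet $F$ lies in an affine hyperplane
that misses $0$. So $\Dep(F)$ is also the space of linear dependencies among
$(a_x)_{x\in F}$.

A \emph{basis} is a set $B\subseteq X$ for which $(a_x)_{x\in B}$ is a basis of
$\R^m$. It lies in at most one facet. For $g\in\R^X$, define $u_B(g)$ by
$\ip{u_B(g)}{a_x}=g_x$ on $B$. If $B\subseteq F$ and $x\in F\setminus B$, let
$\lambda^{B,x}$ be the dependency supported on $B\cup\{x\}$ with coefficient $1$ at
$x$. For fixed $B$ these vectors span $\Dep(F)$, and
\begin{equation}
\ip{\lambda^{B,x}}{g}=g_x-\ip{u_B(g)}{a_x}.
\label{eq:slack}
\end{equation}
Call a basis $B\subseteq F$ a \emph{cell of $g$} if \eqref{eq:slack} is positive for
every $x\in F\setminus B$.

Fix $\omega\in\R^X$ with all $\ip{\lambda^{B,x}}{\omega}\ne0$. For small
$\varepsilon>0$, consider the polytope
\[
\Pi_\omega=\{u:\ \ip{u}{a_x}\le1+\varepsilon\omega_x\ \ \forall x\}.
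\]
The point $u_B(\one)+\varepsilon u_B(\omega)$ is feasible exactly when $B$ is a cell
of $\omega$, and then only the constraints in $B$ are active. So $\Pi_\omega$ is
simple. The cells of $\omega$ are the maximal faces of the boundary complex $\Delta$
of its polar. Let $f(\Delta)$ be their number. The cones over the faces of $\Delta$
form a complete simplicial fan. In particular, every facet of $b$ contains a cell.

If every cell of $\omega$ is a cell of $g$, then $g$ has no other cells. Indeed, the
cones over the cells of $g$ are normal cones at distinct vertices of $\Pi_g$, so
their interiors are disjoint, and the cones over the cells of $\omega$ already cover
$\R^m$.

\begin{lemma}[Independent flips]\label{lem:flips}
There are linearly independent dependencies $\lambda^1,\ldots,\lambda^c$ with the
following properties. Put $Z_i=\{x:\lambda^i_x>0\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
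\item Each $\lambda^i$ is supported on an $(m+1)$-element subset $J_i$ of a facet,
and $J_i\setminus\{z\}$ is a cell of $\omega$ for every $z\in Z_i$.
\item The sets $Z_1,\ldots,Z_c$ are distinct minimal nonfaces of $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal C\subseteq\R^X$ be the cone defined by $\ip{\lambda^{B,x}}{g}\ge0$,
for all cells $B\subseteq F$ of $\omega$ and all $x\in F\setminus B$. It contains
$\omega$ in its interior, and its defining vectors span $\sum_F\Dep(F)$. The vectors
in an irredundant subsystem have the same span. Choose
$\lambda^1,\ldots,\lambda^c$ independent among them.

Write $\lambda^i=\lambda^{B,x}$ and $J_i=B\cup\{x\}\subseteq F$. By irredundancy,
there is $g^\circ\in\mathcal C$ at which the tight inequalities are exactly those
given by positive multiples of $\lambda^i$. For $x'\in F\setminus J_i$, the vector
$\lambda^{B,x'}$ is not such a multiple. Hence $g^\circ_{x'}$ strictly exceeds
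$\ip{u_B(g^\circ)}{a_{x'}}$ on $F\setminus J_i$, with equality on $J_i$.

Put $g=g^\circ+\eta\omega$ with $\eta>0$ small. It satisfies all the inequalities
of $\mathcal C$ strictly, so it has the same cells as $\omega$. For $z\in Z_i$, the
set $B'=J_i\setminus\{z\}$ is a basis and $u_{B'}(g^\circ)=u_B(g^\circ)$. The
slacks \eqref{eq:slack} of $B'$ at $g$ are positive on $F\setminus J_i$ by
continuity. Its slack at $z$ is $\ip{\lambda^i}{g}/\lambda^i_z>0$. This proves (i),
and shows that every proper subset of $Z_i$ is a face.

Suppose $Z_i$ were a face. Some vertex of $\Pi_\omega$ would have a slack vector
$\sigma\ge0$ that vanishes on $Z_i$. Since $\sum_x\lambda^i_xb_x=0$, we would get
$0<\varepsilon\ip{\lambda^i}{\omega}=\ip{\lambda^i}{\sigma}\le0$. So $Z_i$ is a
minimal nonface.

Finally, suppose $Z_i=Z_j$ with $i\ne j$. Let $z\in Z_i$ minimize
$\lambda^j_z/\lambda^i_z$, let $t$ be the minimum, and put
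$\mu=\lambda^j-t\lambda^i$. The positive support of $\mu$ lies in
$J_i\setminus\{z\}$ and its negative support lies in $J_j\setminus\{z\}$. These
supports are disjoint faces of $\Delta$. Cones over disjoint faces of a simplicial
fan meet only at $0$, so $\mu=0$. This contradicts independence.
\end{proof}

\begin{lemma}[Facets gained by perturbing]\label{lem:gain}
$f(\Delta)-f(b)\ge\sum_i(|Z_i|-1)$.
\end{lemma}

\begin{proof}
Choose $\xi\in\R^m$ outside all hyperplanes spanned by the $a_x$. Represent each
cell $B$ by the point of $\R^X$ that lists the coefficients of $\xi$ in the basis
$B$. This point has support $B$, so distinct cells give distinct points.

Fix $i$. The points of the cells $J_i\setminus\{z\}$, $z\in Z_i$, differ by
dependencies supported on $J_i$. They therefore lie on one line with direction
$\lambda^i$. Join consecutive points on this line. Doing so for all $i$ gives a graph
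on the cells with $\sum_i(|Z_i|-1)$ edges.

Choose linear functionals $\psi_i$ with $\psi_i(\lambda^j)=\delta_{ij}$. The
functional $\psi_i$ is constant along the edges of every other line, and it maps the
edges of line $i$ to intervals with disjoint nonempty interiors. Each edge is thus
the only edge that crosses some hyperplane avoiding all the points. So the graph is
a forest, with $f(\Delta)-\sum_i(|Z_i|-1)$ components. Adjacent cells lie in the same
facet of $b$, and every facet contains a cell. Hence there are at least $f(b)$
components.
\end{proof}

\begin{lemma}[Facets lost to missing faces]\label{lem:loss}
$U(N,m)-f(\Delta)\ge\sum_i\max\{0,\,s+1-|Z_i|\}$.
\end{lemma}

\begin{proof}
Let $S=\R[t_x:x\in X]$, and let $I$ be the ideal generated by the squarefree
monomials of the nonfaces of $\Delta$. Its minimal generators correspond to the
minimal nonfaces, including any singletons. We use the following facts about the
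boundary of a simplicial $m$-polytope (Stanley, 1975). There are independent linear
forms $\theta_1,\ldots,\theta_m$ that form a regular sequence on $S/I$. The
dimensions $h_j$ of the graded pieces of $S/(I+(\theta))$ satisfy $h_j=h_{m-j}$ and
$h_0+\cdots+h_m=f(\Delta)$.

The ring $S/(\theta)$ is a polynomial ring in $N-m\ge1$ variables. Let $\bar I$ be
the image of $I$ in it. Regularity gives $I\cap(\theta)=(\theta)I$, so $\bar I$ has
as many minimal generators as $I$ in each degree. Multiplication by a variable is
injective. Hence $\dim\bar I_j-\dim\bar I_{j-1}$ is at least the number of minimal
generators of degree $j$. By Lemma~\ref{lem:flips}(ii),
\[
h_j\le\binom{N-m-1+j}{j}-\#\{i:|Z_i|\le j\}.
\]
Now write $f(\Delta)=\sum_{j=0}^{s}h_j+\sum_{j=0}^{m-s-1}h_j$. Apply the bound to
both sums, dropping the negative term in the second. The binomial coefficients add
up to $U(N,m)$.
\end{proof}

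Adding Lemmas~\ref{lem:gain} and~\ref{lem:loss} gives $U(N,m)-f(b)\ge sc$, which is
\eqref{eq:facet}.

\section{The explicit extremal configuration}\label{app:construct}

Let $m\ge3$, $r=m-1$, and $W=\{1,\ldots,r\}$. Brackets denote determinants in
$\R^{m+1}$, for a suitable orientation. For an index set $G$, let $d_G$ be the list
$(d_j)_{j\in G}$ in increasing order. We name the elements of a facet by their
vectors.

Say that a configuration of $N$ vectors has \emph{level $c$} if it can be labelled
$u,v,d_1,\ldots,d_L$, with $L=N-2$, so that the following hold.
\begin{enumerate}[label=(L\arabic*)]
\item $[u,v,d_G]>0$ for every $r$-element set $G$, except for $G=W$ when $c\ge1$.
\item There are facets $F_1,\ldots,F_c$ and linearly independent dependencies
$\lambda^i\in\Dep(F_i)$, with $u\notin F_i$ for $i<c$. If $c\ge1$, then
$F_c=\{u,v,d_W\}$ and $\lambda^c$ reads
\begin{equation}
\alpha u-\beta v+\sum_{j=1}^r\gamma_jd_j=0,\qquad\alpha,\beta,\gamma_r>0.
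\label{eq:active}
\end{equation}
\item There are $U(N,m)-sc$ facets. Those other than $F_1,\ldots,F_c$ have $m$
elements.
\end{enumerate}
If $c\ge1$, then (L2) implies $[u,v,d_W]=0$ and $L\ge r+1$.

\begin{lemma}[Facets through the distinguished edge]\label{lem:edge}
Suppose $L\ge r+1$, $[u,v,d_W]=0$, and $[u,v,d_G]>0$ for every other $r$-element set
$G$. Then exactly $U(L,m-2)-s+1$ facets contain both $u$ and $v$. One is
$\{u,v,d_W\}$, and the others have $m$ elements.
\end{lemma}

\begin{proof}
For every $(r-1)$-element set $G$, the vectors $u,v,d_G$ span a hyperplane. Each
facet through $u$ and $v$ is spanned in this way. If $G\not\subseteq W$ and
$j\notin G$, then $[u,v,d_G,d_j]$ is nonzero with sign $(-1)^{\#\{i\in G:i>j\}}$. So
$G$ gives a facet exactly when this sign is independent of $j$. This is Gale's
evenness condition, which describes the $U(L,m-2)$ facets of the cyclic
$(m-2)$-polytope with $L$ vertices (Ziegler, 1995, Theorem~0.7).

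The sets $G\subseteq W$ all give one hyperplane. It supports the facet
$\{u,v,d_W\}$, because $[u,v,d_1,\ldots,d_{r-1},d_j]>0$ for $j>r$. The set
$W\setminus\{i\}$ satisfies the evenness condition exactly when $r-i$ is even. Thus
$\lceil r/2\rceil=s$ facets of the cyclic polytope are replaced by one.
\end{proof}

\begin{proposition}[Attainment]\label{prop:construct}
For $m\ge3$ and $0\le c\le N-m-1$, there is a configuration $b$ of $N$ vectors with
level $c$. It satisfies $c(b)=c$.
\end{proposition}

\begin{proof}
The last claim follows from (L2), (L3), and \eqref{eq:facet}. The vectors
$(1,t,\ldots,t^m)$, $t=1,\ldots,N-c$, taken in this order, have level $0$. It
therefore suffices to turn any configuration $b$ of $N$ vectors and level $c$ into
one of $N+1$ vectors and level $c+1$.

\emph{Step 1: extend the list.} Let $T=\{L-r+2,\ldots,L\}$. For small $\delta>0$ put
\[
z=d_L+(-1)^m\sum_{j=1}^{r-2}(-\delta)^jd_{L-j},\qquad
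d^+=\begin{cases}
(d_1,\ldots,d_L,z),&m\text{ even},\\
(d_1,\ldots,d_{L-1},z,d_L),&m\text{ odd}.
\end{cases}
\]
By a \emph{minor} of $d^+$ we mean the determinant of $u,v$ followed by $r$ entries
of $d^+$ in order. The minor of the last $r$ entries is zero, since $z$ is in the
span of $d_T$.

Every other minor containing $z$ is positive. To see this, let its other entries be
$d_G$ with $G\ne T$, and let $L-j$ be the largest element of $T\setminus G$. The
leading term in $\delta$ replaces $z$ by a multiple of $d_{L-j}$. The set
$G\cup\{L-j\}$ contains $L$, so it is not the exception in (L1). If $j=0$, the vector
$d_L$ is already in its place and has coefficient $1$. If $j\ge1$, moving $d_{L-j}$
into place takes $j$ transpositions for even $m$ and $j-1$ for odd $m$. In both
cases the resulting sign equals the sign of its coefficient. Fix such a $\delta$.

\emph{Step 2: split a vertex.} For small $\varepsilon>0$, replace $u$ by the two
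vectors
\[
u'=u+\varepsilon z,\qquad v'=u+v,
\]
and keep $v,d_1,\ldots,d_L$. This is a configuration $b'$ of $N+1$ vectors. Its
distinguished vectors are $u',v'$. Its list $d'$ is obtained from $d^+$ by replacing
$z$ with $v$ and then reversing the order. We have
\begin{equation}
u'-v'+v-\varepsilon z=0.
\label{eq:new}
\end{equation}

\emph{Step 3: verify \textup{(L1)}.} Reversal multiplies all minors by a common sign,
which we absorb into the orientation. We may therefore work before reversal. By
\eqref{eq:new}, $v$ equals $\varepsilon z$ modulo $u'$ and $v'$. Also
$[u',v',\cdot\,]\to[u,v,\cdot\,]$ as $\varepsilon\to0$. So each positive minor of
$d^+$ gives a positive minor for $b'$, and the last $r$ entries still give zero. When
$c\ge1$, the old exception $d_W$ remains to be checked. Eliminating $d_r$ by
\eqref{eq:active} gives
\[
[u',v',d_W]=\varepsilon[z,u+v,d_W]
=\varepsilon\,\frac{\alpha+\beta}{\gamma_r}\,[u,v,d_1,\ldots,d_{r-1},z]>0.
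\]
Thus (L1) holds at level $c+1$, and Lemma~\ref{lem:edge} applies to $b'$.

\emph{Step 4: follow the old facets.} Let $F$ be a facet of $b$ with functional
$\ell$.
\begin{itemize}
\item If $u\notin F$, then $\ell(u')$ and $\ell(v')$ are positive, so $F$ is a facet
of $b'$.
\item If $u\in F$ and $v\notin F$, then $|F|=m$ and $\ell(v')>0$. Replacing $u$ by
$u'$ gives a facet of $b'$, by continuity.
\item If $u,v\in F$ and $\ell(z)>0$, replacing $u$ by $v'$ gives a facet of $b'$ with
the same functional. This case includes $F_c$, whose functional is
$[u,v,d_1,\ldots,d_{r-1},\cdot\,]$.
\item If $u,v\in F$ and $\ell(z)<0$, then $|F|=m$. Replace $u$ by $u'$, and let
$\ell_\varepsilon\to\ell$ vanish on the resulting set. By \eqref{eq:new},
$\ell_\varepsilon(v')=-\varepsilon\ell_\varepsilon(z)>0$. So this set is a facet of
$b'$.
\end{itemize}
By Step~1, the only facet through $u,v$ with $\ell(z)=0$ is $\{u,v,d_T\}$. We have
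thus found $f(b)-1$ distinct facets of $b'$. None of them contains both $u'$ and
$v'$.

\emph{Step 5: verify \textup{(L2)}.} Keep $F_i$ and $\lambda^i$ for $i<c$. If $c\ge1$,
the new $c$th facet is $\{v',v,d_W\}$, with dependency
\[
\alpha v'-(\alpha+\beta)v+\sum_j\gamma_jd_j=0.
\]
The last facet is $\{u',v',d'_W\}=\{u',v',v,d_T\}$, with dependency \eqref{eq:new}.
It has the form \eqref{eq:active}: the coefficient of $d'_r$ is $1$ if $m=3$, where
$d'_r=v$, and $\varepsilon\delta^{m-3}$ if $m\ge4$, where $d'_r=d_{L-r+2}$. The
vector $v'$ first appears in the $c$th dependency when $c\ge1$, and $u'$ appears only
in the last facet. So the $c+1$ dependencies are independent.

\emph{Step 6: verify \textup{(L3)}.} Lemma~\ref{lem:edge} gives $U(N-1,m-2)-s+1$
facets through $u'$ and $v'$. Together with Step~4 and \eqref{eq:pascal}, we have
found
\[
f(b)+U(N-1,m-2)-s=U(N+1,m)-s(c+1)
\]
distinct facets. Since $c(b')\ge c+1$, inequality \eqref{eq:facet} shows that there
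are no others. All except those named in Step~5 have $m$ elements.
\end{proof}

\section{The obstruction at every sample size}\label{app:large}

We prove Theorem~\ref{thm:large}. Take $P,Q$ from Theorem~\ref{thm:main}(ii), with
states $1,\ldots,m$. Since $N\ge m+2$, we have $A-1\ge m$. Define a linear map into
$\R^{m+2}$ by
\[
\iota(a)=(a_1,\ldots,a_m,\,2a_1,\,a_1/2).
\]
For large $M$, put
\[
e^\pm=\big(1,M^{\pm1},\ldots,M^{\pm(m-1)},\,2M^{\pm m},\,M^{\mp m}\big).
\]
The two experiments have columns
\[
\widehat P:\ \ \one,\ \ (\iota p_x)_x,\ \ e^+,\ \ e^-;
\qquad\qquad
\widehat Q:\ \ \one,\ \ (\iota q_y)_y,\ \ e^++e^-.
\]
The two matrices have the same row sums, and we divide each row by its sum. This
common rescaling does not affect garblings, the orders $\succeq_k$, or the strict
many-state conditions. We therefore compute with the unnormalized columns.

\begin{lemma}[Small decision problems]
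$\widehat P^{\otimes n}\succeq_{A-1}\widehat Q^{\otimes n}$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Put $k=A-1$, and let $\phi$ be a maximum of $k$ linear functions. So is
$\phi\circ\iota$, and $\phi(e^+)+\phi(e^-)\ge\phi(e^++e^-)$. Hence $P\succeq_kQ$ gives
$\widehat P\succeq_k\widehat Q$. For any experiment $R$ with columns $r_z$,
\[
V_{\widehat P\otimes R}(u_1,\ldots,u_k)
=\sum_zV_{\widehat P}(r_zu_1,\ldots,r_zu_k),
\]
where products are coordinatewise. So
$\widehat P\otimes R\succeq_k\widehat Q\otimes R$. Replace the $n$ factors one at a
time.
\end{proof}

\begin{lemma}[The many-state conditions]
For large $M$, the pair satisfies the strict many-state conditions.
\end{lemma}

\begin{proof}
The numbers $e^+_i/e^-_i$ are distinct. For $i\ne j$, the larger of the two ratios
$e^\pm_i/e^\pm_j$ is at least $M/2$ and strictly exceeds the corresponding ratio of
$e^++e^-$. The other target columns do not depend on $M$. This proves (b).

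For (a), let $J$ be the support of $t$. The substitution
$\sigma_j\mapsto\sigma_ja_i/a_j$ gives the standard identities
\begin{align*}
a_i\prod_{j\in J}(a_i/a_j)^{t_j}
&=C\int_{(0,\infty)^J}\max\Big\{0,\,a_i-\sum_{j\in J}\sigma_ja_j\Big\}
\prod_{j\in J}\sigma_j^{t_j-1}\,d\sigma,\\
a_i\prod_{j\in J}(a_j/a_i)^{t_j}
&=C'\int_{(0,\infty)^J}\min\Big\{a_i,\,\min_{j\in J}\sigma_ja_j\Big\}
\prod_{j\in J}\sigma_j^{-t_j-1}\,d\sigma,
\end{align*}
with positive constants $C,C'$. At $a=\one$ the second integral equals
$\int_0^1\prod_{j\in J}(\tau^{-t_j}/t_j)\,d\tau$, which is finite because
$\sum_jt_j<1$. On $m$ states, the first two families in \eqref{eq:mgf} are thus
positive mixtures of problems with at most $m$ actions. The third family is obtained
as the limit of $(a_i(a_i/a_j)^t-a_i)/t$ as $t\downarrow0$. Since $P\succeq_mQ$, the
pair $P,Q$ satisfies (a) weakly.

Now let $\phi$ be a function in \eqref{eq:mgf} on $m+2$ states. Composition with
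$\iota$ identifies coordinates $1$, $m+1$, and $m+2$ up to constant factors. So
$\phi\circ\iota$ is a nonnegative multiple of a function of the same family on $m$
states, plus a linear function. Hence
$\sum_x\phi(\iota p_x)\ge\sum_y\phi(\iota q_y)$.

Finally, $\phi(e^+)+\phi(e^-)\ge\phi(e^++e^-)$ by H\"older's inequality for the first
two families and by the log-sum inequality for the third. Equality would require
$e^+_i/e^-_i=e^+_j/e^-_j$ for some $j\ne i$. The inequality is therefore strict, and
(a) follows.
\end{proof}

\begin{lemma}[Non-domination]
$\widehat P^{\otimes n}\not\succeqB\widehat Q^{\otimes n}$ for every $n\ge1$.
\end{lemma}

\begin{proof}
The column $a$ of a source word is the coordinatewise product of its letters. If $j$
letters come from $\{e^+,e^-\}$, then $a_{m+1}a_{m+2}=2^ja_1^2$. As in Liu's
equality-face argument, the arithmetic-geometric mean inequality gives
\[
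\Lambda(a):=\tfrac12a_{m+1}+2a_{m+2}-2a_1\ge0.
\]
Equality holds exactly when $j=0$ and $a_{m+1}=4a_{m+2}$. This means that one letter
has the form $\iota p_x$ and all the others are $\one$. The source words with
$\Lambda=0$ thus provide $n$ copies of each column $\iota p_x$.

The analogous target words provide $n$ copies of each $\iota q_y$, and they also have
$\Lambda=0$. A garbling can supply them only from source words with $\Lambda=0$. Both
families have total column $n\,\iota(\one)$, so those source words must be used
entirely for this purpose. Averaging the kernel over the copies of $x$ and summing
over the copies of $y$ gives a stochastic kernel from $P$ to $Q$. This contradicts
Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Scope}

Theorem~\ref{thm:main} is exact for the worst source of a given rank and size. A
particular source may need fewer actions. Herrmann and Joswig (2010) study the
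opposite geometric extreme, where every triangulation is a common refinement of
two-cell subdivisions. Our results concern exact dominance, and we give no lower
bound on the payoff gap in the separating problem. In Theorem~\ref{thm:large} the
pair depends on $k$, and we do not claim that five states are necessary.

\section*{References}
\begingroup
\small
\raggedright

\begin{itemize}
\item Balsubramani (2026), ``All You Need Is Log,'' \url{https://arxiv.org/abs/2606.27349}.
\item Bertschinger and Rauh (2014), ``The Blackwell Relation Defines No Lattice,'' \url{https://arxiv.org/abs/1401.3146}.
\item Blackwell (1953), ``Equivalent Comparisons of Experiments,'' \textit{Annals of Mathematical Statistics} 24.
\item De Loera, Rambau, and Santos (2010), \textit{Triangulations: Structures for Algorithms and Applications}, Springer.
\item Farooq, Fritz, Haapasalo, and Tomamichel (2023), ``Matrix Majorization in Large Samples,'' \url{https://arxiv.org/abs/2301.07353}.
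\item Herrmann and Joswig (2010), ``Totally Splittable Polytopes,'' \textit{Discrete \& Computational Geometry}, \url{https://arxiv.org/abs/0901.0231}.
\item Lahr and Niemeyer (2024), ``Extreme Points in Multi-Dimensional Screening,'' preprint.
\item Liu (2026), ``Blackwell Boundaries,'' \url{https://arxiv.org/abs/2609.35062}.
\item McMullen (1970), ``The Maximum Numbers of Faces of a Convex Polytope,'' \textit{Mathematika} 17.
\item McMullen (1973), ``Representations of Polytopes and Polyhedral Sets,'' \textit{Geometriae Dedicata} 2.
\item Meyer (1974), ``Indecomposable Polytopes,'' \textit{Transactions of the American Mathematical Society} 190.
\item Mu, Pomatto, Strack, and Tamuz (2021), ``From Blackwell Dominance in Large Samples to R\'enyi Divergences and Back Again,'' \textit{Econometrica}, \url{https://doi.org/10.3982/ECTA17548}.
\item Padrol (2013), ``Many Neighborly Polytopes and Oriented Matroids,'' \textit{Discrete \& Computational Geometry} 50.
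\item Padrol and Poullot (2025), ``The Graph of Implicit Edge Dependencies for Indecomposability and Beyond,'' \url{https://arxiv.org/abs/2512.05307}.
\item ``Sharp Vertex Counts for Counterexamples to Smilansky's Vertex--Facet Conjecture'' (2026), \url{https://arxiv.org/abs/2612.35863}.
\item Shemer (1982), ``Neighborly Polytopes,'' \textit{Israel Journal of Mathematics} 43.
\item Smilansky (1987), ``Decomposability of Polytopes and Polyhedra,'' \textit{Geometriae Dedicata} 24.
\item Stanley (1975), ``The Upper Bound Conjecture and Cohen--Macaulay Rings,'' \textit{Studies in Applied Mathematics} 54.
\item Wu (2023), ``A Geometric Blackwell's Order,'' \textit{Economics Letters}.
\item Ziegler (1995), \textit{Lectures on Polytopes}, Springer.
\end{itemize}
\endgroup

\end{document}
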